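\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[left=2.7cm, right=2.7cm, top=2.5cm, bottom=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}

\def\K{\mathbf{K}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\om{\mathrm{OM}}
\def\L{\mathrm{L}}
\def\eps{\varepsilon}

\begin{document}
\title[The complexity of minimizing ordered weighted averages]{A complexity classification for minimizing ordered weighted averages over convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every rational weight vector $\lambda$ we determine, up to a factor $O(\log m)$ in the exponent, the cost of minimizing the ordered weighted average (or ordered median) of $m$ affine functions over a convex set given by an oracle. The answer is the \emph{defect} $\kappa$ of $\lambda$: the least number of partial sums of $\lambda$ that must be lowered to obtain a concave sequence. The problem reduces to at most $m^{2\kappa}$ convex programs, in any dimension, and for nonnegative weights this extends to convex functions. This gives new polynomially solvable nonconvex problems, some with an epigraph that is not a union of fewer than exponentially many convex sets. Conversely, for each $\lambda$, every algorithm needs $\Omega(2^{\kappa/6})$ oracle calls, and 3-SAT with $\kappa/6$ variables reduces to the problem over polytopes. For weights generated by a continuous quantifier we also find the exact threshold of polynomial-time additive approximation. The classification carries over to constrained ordered median location problems with $\ell_\tau$-norms.
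\end{abstract}

\maketitle

\section{Introduction}

An ordered weighted average (OWA), or ordered median function, sorts $m$ outcomes from largest to smallest and multiplies the $j$-th of them by a weight $\lambda_j$ \cite{NP,Ya88}. Sums, maxima, quantiles, $k$-centra and trimmed means all arise in this way. For this reason a single method for all weight vectors has long been sought. Blanco, El-Haj-Ben-Ali and Puerto \cite{BEP} proposed one, a hierarchy of semidefinite relaxations that accepts any $\lambda$ and any dimension, and reported that its first levels are very accurate in dimensions two and three. Their work leads to a basic question: for which weights can \emph{any} method be efficient?

The known answers concern particular families. Nonincreasing weights give a convex problem, which is a linear program when the outcomes are affine and the feasible set is a polytope \cite{OS}. Weights that fail to be monotone only in a few first or last positions, as in the Hurwicz criterion or in problems with few outliers, are handled by enumerating the outcomes in those positions (compare \cite{KZ,Ma}). The problem is NP-hard for quantiles \cite{BeRi} and for nondecreasing weights \cite{BGKZ}. For arbitrary weights one may enumerate the $O(m^{2d})$ regions of $\R^d$ on which the order is constant, which takes polynomial time only in fixed dimension \cite{CRAH,NP}. We know of no earlier result that decides the question for a general weight vector.

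Our first goal is to decide it. Let $\Lambda(k)=\lambda_1+\dots+\lambda_k$, so that $\lambda$ is nonincreasing exactly when $\Lambda$ is concave. The usual way to restore convexity is to raise $\Lambda$ to its concave envelope. We show that the complexity is governed by the opposite operation, namely by the least number $\kappa$ of values of $\Lambda$ that must be \emph{lowered} to make it concave. For every $\lambda$, solving $m^{2\kappa}$ convex programs is sufficient and $\Omega(2^{\kappa/6})$ oracle calls are necessary. The resulting boundary is not the one that monotonicity suggests. With the exceptional entries in the middle, the weights
$$(1,\dots,1,2,0,1,\dots,1)\qquad\text{and}\qquad(1,\dots,1,0,1,0,\dots,0)$$
give problems solvable in polynomial time, while $(1,\dots,1,0,2,1,\dots,1)$ gives an NP-hard problem. The concave envelope turns out to govern approximation: for weights generated by a fixed continuous quantifier, no polynomial algorithm has a smaller worst-case additive error than minimizing the envelope, unless $\mathrm P=\mathrm{NP}$.

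Our second goal concerns continuous location, the main application in \cite{BEP}. When the dimension is part of the input, ordered median location problems can be solved to high accuracy in polynomial time for nonnegative nonincreasing weights \cite{BMM,BPE}. The smallest Euclidean ball enclosing a given number of the points is NP-hard to find \cite{Sh15}. For Euclidean distances and all nonnegative weights there is an approximation scheme whose exponent grows with the accuracy \cite{Sh22}. We obtain high-accuracy polynomial algorithms for all nonnegative weights of bounded defect, and hardness of the constrained problem for all weights of large defect.

The paper has five sections. Section \ref{s:pre} collects the known results that we use. Section \ref{s:main} introduces the defect and proves the upper and lower bounds (Theorems \ref{t:time} and \ref{t:lower}). It then treats special cases, approximation (Theorem \ref{t:apx}) and the relaxation order needed by the hierarchy of \cite{BEP}. Section \ref{s:loc} deals with location problems. Section \ref{s:con} draws conclusions and states what remains open.

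\section{Preliminaries}\label{s:pre}

We write $[m]=\{1,\dots,m\}$, and $y_{(1)}\ge\dots\ge y_{(m)}$ for the sorted coordinates of $y\in\R^m$. For $\lambda\in\R^m$ let
$$\om_\lambda(y)=\sum_{j=1}^m\lambda_jy_{(j)},\qquad \Lambda(k)=\sum_{j=1}^k\lambda_j\quad(k=0,\dots,m).$$
A sequence is \emph{concave} if its increments are nonincreasing. The function $\om_\lambda$ depends linearly on $\lambda$ and is nondecreasing in $y$ if $\lambda\ge0$. It is $\|\lambda\|_2$-Lipschitz, because sorting does not increase Euclidean distances. If $\mu_1\ge\dots\ge\mu_m$, then $\om_\mu(u)$ is the maximum of $\sum_j\mu_ju_{\pi(j)}$ over all permutations $\pi$. Hence it is convex, and duality for the assignment problem gives, as in \cite{BPE},
\begin{equation}\label{e:lp}
\om_\mu(u)=\min\Big\{\sum_i\alpha_i+\sum_j\beta_j:\ \alpha_i+\beta_j\ge\mu_ju_i\ \text{ for all } i,j\in[m]\Big\}.
\end{equation}

A compact convex set $\K\subset\R^d$ is \emph{given by an oracle} if we know two concentric balls, one inside $\K$ and one containing it, and may ask whether a point lies in $\K$. A negative answer comes with a separating inequality. Let $g$ be a convex function that can be evaluated to any accuracy and has a known Lipschitz constant on the outer ball. The ellipsoid method finds $x\in\K$ with $g(x)\le\min_\K g+\eta$ in a number of operations and calls polynomial in the size of the data and in $\log(1/\eta)$. Approximate membership tests suffice for this \cite[Chapter 4]{GLS}. Convex quadratic programs with rational data can be solved exactly in polynomial time \cite{KTK}. Polytopes are always given by rational inequalities.

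The algorithm uses the following classical fact.

\begin{lemma}[Moreau; see {\cite[Theorem 2.26]{RW}}]\label{l:moreau}
Let $Y\subset\R^m$ be nonempty, compact and convex, let $g:\R^m\to\R$ be convex, and let $M>0$. Then $\phi(y)=\min_{u\in Y}\{g(u)+M\|y-u\|_2^2\}$ is convex and differentiable on $\R^m$.
\end{lemma}

The next two results are needed only in Subsections \ref{s:apx} and \ref{s:sdp}, respectively. An instance of \emph{Label Cover} consists of a bipartite graph $(V,W,E)$, a finite alphabet $\Sigma$ and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labelling of the vertices satisfies $e=(v,w)$ if $\pi_e$ sends the label of $v$ to the label of $w$.

\begin{theorem}[\cite{ALMSS,Raz}]\label{t:lc}
For every $\xi>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where no labelling satisfies more than a fraction $\xi$ of them.
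\end{theorem}

\begin{theorem}[Grigoriev \cite{Gr}; see also Laurent \cite{La}]\label{t:gr}
Let $d$ be odd. There is a linear functional $\L$ on the polynomials of degree at most $d-1$ in $x_1,\dots,x_d$ such that $\L(1)=1$, $\L$ is nonnegative on squares, and $\L$ vanishes on the multiples of $x_1+\dots+x_d$ and of each $x_l^2-1$.
\end{theorem}

\section{Minimizing the ordered weighted average of affine or convex functions}\label{s:main}

Let $\K\subset\R^d$ be nonempty, compact and convex, let $f=(f_1,\dots,f_m):\R^d\to\R^m$, and let $\lambda\neq0$. We study the problem
\begin{equation}\label{omp}\tag{${\rm OMP}_\lambda$}
\rho_\lambda:=\min\{\om_\lambda(f(x)):\ x\in\K\}
\end{equation}
in two settings:
\begin{itemize}
\item[(A)] the $f_i$ are affine and $\lambda$ is arbitrary;
\item[(C)] the $f_i$ are convex and $\lambda\ge0$.
\end{itemize}
In these settings any difficulty is due to the sorting. The sign condition in (C) cannot be dropped: if $\lambda_j<0$, taking the $f_i$ with $i\ne j$ to be suitable constants turns \eqref{omp} into the maximization of a convex function.

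Fix $B$ with $|f_i|\le B-1$ on $\K$ for all $i$. Put $Y=f(\K)$ in setting (A), and
$$Y=\{u\in\R^m:\ \text{there is } x\in\K \text{ with } f_i(x)\le u_i\le B\text{ for all } i\}$$
in setting (C). In both cases $Y\subset[-B,B]^m$ is compact and convex, and $\rho_\lambda=\min_Y\om_\lambda$. Moreover, a point $x$ that witnesses $u\in Y$ satisfies $\om_\lambda(f(x))\le\om_\lambda(u)$.

\begin{defn}
The \emph{defect} of $\lambda\in\R^m$ is
$$\kappa(\lambda)=\min\big\{\,|\{k: C(k)<\Lambda(k)\}|\ :\ C:\{0,\dots,m\}\to\R\text{ concave},\ C\le\Lambda\big\}.$$
\end{defn}

We do not require $C(0)=0$. Call two positions $a<b$ in $\{0,\dots,m\}$ \emph{compatible} if, on $\{a,\dots,b\}$, the sequence $\Lambda$ lies on or above the chord joining $(a,\Lambda(a))$ to $(b,\Lambda(b))$.

\begin{lemma}\label{l:comp}
The largest size of a set of pairwise compatible positions is $m+1-\kappa(\lambda)$. For rational $\lambda$, the defect and an optimal sequence $C$ can be computed in polynomial time.
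\end{lemma}
\begin{proof}
For $N=\{a_0<\dots<a_t\}$ we claim that the following are equivalent:
\begin{itemize}
\item[(i)] some concave $C\le\Lambda$ agrees with $\Lambda$ on $N$;
\item[(ii)] all pairs in $N$ are compatible;
\item[(iii)] consecutive elements of $N$ are compatible, and the slopes of their chords are nonincreasing.
\end{itemize}
A concave sequence lies above its chords, so (i) implies (ii). Applying (ii) to $a_{i-1}$ and $a_{i+1}$ gives the slope condition in (iii). Given (iii), interpolate $\Lambda$ linearly between consecutive elements of $N$. Continue with slope $\max_j\lambda_j$ to the left of $a_0$ and with slope $\min_j\lambda_j$ to the right of $a_t$. The resulting sequence satisfies (i).

This proves the first assertion. By (iii), a largest $N$ corresponds to a longest path in an acyclic graph whose nodes are the compatible pairs, which proves the second.
\end{proof}

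\subsection{An algorithm for weights of small defect}

Fix an optimal $C$ and write $\kappa=\kappa(\lambda)$. Put
$$\Gamma=\Lambda-C\ge0,\qquad \mu_j=C(j)-C(j-1),\qquad\gamma_j=\Gamma(j)-\Gamma(j-1),$$
$$T=\{k:\Gamma(k)>0\},\qquad J=\{j\in[m]:\ j\in T\text{ or }j-1\in T\}.$$
Then $\om_\lambda=\om_\mu+\om_\gamma$, the function $\om_\mu$ is convex, $\gamma$ vanishes outside $J$, and $|J|\le2\kappa$. A \emph{placement} is an injective map $\iota:J\to[m]$, so there are at most $m^{2\kappa}$ placements. To each of them we attach a linear form and a polyhedral cone,
$$G_\iota(y)=\sum_{j\in J}\gamma_jy_{\iota(j)},\qquad P_\iota=\{y\in\R^m:\ y_{\iota(k)}\ge y_{\iota(k+1)}\text{ for all }k\in T\cap[m-1]\}.$$
A placement is a guess of the outcomes that occupy the ranks in $J$. The cone $P_\iota$ does not force them to have these ranks, since it says nothing about the other outcomes. The next lemma shows that, for a smooth convex function, the missing constraints do not matter.

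\begin{lemma}\label{l:key}
Let $\phi:\R^m\to\R$ be convex and differentiable, and let $y^*$ be a local minimizer of $\phi+\om_\gamma$. Then there is a placement $\iota$ such that $y^*\in P_\iota$ and $y^*$ minimizes $\phi+G_\iota$ over $P_\iota$.
\end{lemma}
\begin{proof}
Relabel the coordinates so that $y^*_1\ge\dots\ge y^*_m$, and take $\iota(j)=j$. Then $y^*\in P_\iota$ and $G_\iota(y)=\langle\gamma,y\rangle$. Let $v=-\nabla\phi(y^*)$, write $v(S)=\sum_{i\in S}v_i$, and set
$$\nu_k=\sum_{j\le k}(\gamma_j-v_j),\qquad k=0,\dots,m.$$

Let $I=\{a+1,\dots,b\}$ be a maximal block of equal coordinates of $y^*$. If we add a small $t>0$ to the coordinates in a set $S\subset I$, they occupy the ranks $a+1,\dots,a+|S|$, so $\om_\gamma$ changes by $t(\Gamma(a+|S|)-\Gamma(a))$. Local minimality gives
\begin{equation}\label{e:sub}
v(S)\le\Gamma(a+|S|)-\Gamma(a)\qquad\text{for all }S\subset I.
\end{equation}
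For $S=I$ we may also take $t<0$, so equality holds. Summing over blocks, we find $\nu_a=\nu_b=0$. For $a<k<b$, the number $\nu_k$ is therefore the slack of \eqref{e:sub} at $S=\{a+1,\dots,k\}$, and $\nu_k\ge0$.

Suppose now that $a<k<b$ and $k\notin T$, so that $\Gamma(k)=0$. Let $\theta=(k-a)/(b-a)$. The average of $v(S)$ over all $S\subset I$ of size $k-a$ is $\theta v(I)=\theta(\Gamma(b)-\Gamma(a))$. So the average slack of \eqref{e:sub} over these sets is
$$\Gamma(k)-(1-\theta)\Gamma(a)-\theta\,\Gamma(b)\le0.$$
All the slacks are nonnegative, hence they all vanish. In particular $\nu_k=0$.

We have shown that $\nu\ge0$, that $\nu_0=\nu_m=0$, and that $\nu_k>0$ is possible only if $k\in T$ and $y^*_k=y^*_{k+1}$. Thus
$$\langle\gamma-v,y\rangle=\sum_{k=1}^{m-1}\nu_k(y_k-y_{k+1})$$
is nonnegative on $P_\iota$ and zero at $y^*$. For $y\in P_\iota$, convexity now gives
$$\phi(y)+G_\iota(y)\ \ge\ \phi(y^*)+G_\iota(y^*)+\langle\gamma-v,y-y^*\rangle\ \ge\ \phi(y^*)+G_\iota(y^*).\qedhere$$
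\end{proof}

The proof needs one gradient that serves for all sets $S$, so it does not apply to the constraint $y\in Y$ as it stands. We smooth that constraint first. Given $\eps>0$, let
$$\delta=\frac{\eps}{3mB^2},\qquad M=\frac{1+\|\gamma\|_2^2}{\eps},\qquad\eta=\frac{\delta\eps^2}{9\|\lambda\|_2^2},$$
and for each placement define the convex function
\begin{equation}\label{e:g}
g_\iota(u)=\om_\mu(u)+\delta\|u\|_2^2+\min_{y\in P_\iota}\big\{G_\iota(y)+M\|y-u\|_2^2\big\}.
\end{equation}

\begin{proposition}\label{p:alg}
For each placement $\iota$, let $u^\iota\in Y$ satisfy $g_\iota(u^\iota)\le\min_Yg_\iota+\eta$. Then
$$\min_\iota\om_\lambda(u^\iota)\le\rho_\lambda+\eps.$$
\end{proposition}
\begin{proof}
Let $g=\om_\mu+\delta\|\cdot\|_2^2$ and let $\phi$ be as in Lemma \ref{l:moreau}. Since $\phi$ grows quadratically and $\om_\gamma$ is Lipschitz, $\phi+\om_\gamma$ has a global minimizer $y^*$. Let $u^*\in Y$ attain the minimum that defines $\phi(y^*)$, and let $t=\|y^*-u^*\|_2$.

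Since $\phi\le g$ on $Y$, comparison with a minimizer of $\om_\lambda$ over $Y$ gives $\phi(y^*)+\om_\gamma(y^*)\le\rho_\lambda+\delta mB^2$. Also $\|\gamma\|_2t-Mt^2\le\|\gamma\|_2^2/(4M)\le\eps/4$. Hence
\begin{align*}
\om_\lambda(u^*)&\le g(u^*)+\om_\gamma(y^*)+\|\gamma\|_2t\\
&=\phi(y^*)+\om_\gamma(y^*)+\|\gamma\|_2t-Mt^2\ \le\ \rho_\lambda+\frac\eps3+\frac\eps4 .
\end{align*}

Let $\iota$ be the placement that Lemma \ref{l:key} gives for $y^*$. For all $u\in Y$ and $y\in P_\iota$,
$$g(u)+M\|y-u\|_2^2+G_\iota(y)\ \ge\ \phi(y)+G_\iota(y)\ \ge\ \phi(y^*)+G_\iota(y^*)\ \ge\ g_\iota(u^*).$$
So $u^*$ minimizes $g_\iota$ over $Y$. As $g_\iota-\delta\|\cdot\|_2^2$ is convex, we get $\delta\|u^\iota-u^*\|_2^2\le g_\iota(u^\iota)-g_\iota(u^*)\le\eta$. Therefore $\|u^\iota-u^*\|_2\le\eps/(3\|\lambda\|_2)$, and $\om_\lambda(u^\iota)\le\om_\lambda(u^*)+\eps/3$.
\end{proof}

\begin{theorem}\label{t:time}
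Let $\lambda$ be rational, with defect $\kappa$.

\textrm{(a)} In setting (A) or (C), suppose that $\K$ is given by an oracle and that the $f_i$ have known Lipschitz constants and can be evaluated to any accuracy in polynomial time. Then an $\eps$-optimal solution of \eqref{omp} can be found in time $m^{2\kappa}$ times a polynomial in the size of the data and in $\log(1/\eps)$.

\textrm{(b)} If $\K$ is a polytope and the $f_i$ are affine with rational coefficients, then an exact optimal solution can be found in time $m^{2\kappa}$ times a polynomial in the size of the input.

\noindent The polynomials do not depend on $\kappa$, and the dimension $d$ is part of the input.
\end{theorem}
\begin{proof}
(a) Compute $C$ by Lemma \ref{l:comp}. The numbers $\delta$, $M$ and $\eta$ have polynomial size, and $g_\iota$ is evaluated by solving a convex quadratic program. In setting (A), apply the ellipsoid method to $g_\iota\circ f$ on $\K$. In setting (C), apply it to $g_\iota(u)$ on the convex set $\{(x,u):x\in\K,\ f_i(x)\le u_i\le B\}$, which lies between $\K\times[B-1,B]^m$ and $\K\times[-B,B]^m$. By Proposition \ref{p:alg}, the best point found over all placements is $\eps$-optimal.

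(b) By \eqref{e:lp}, minimizing $g_\iota\circ f$ over $\K$ is a convex quadratic program. For a permutation $\pi$, consider the linear program
$$\min\Big\{\sum_j\lambda_jf_{\pi(j)}(x):\ x\in\K,\ f_{\pi(1)}(x)\ge\dots\ge f_{\pi(m)}(x)\Big\}.$$
When it is feasible, its value is a rational number with denominator at most $2^p$, where $p$ is polynomial in the size of the input. The least of these values is $\rho_\lambda$. Find an $\eps$-optimal point $x$ with $\eps=2^{-2p-1}$, and let $\pi$ sort $f(x)$. The value of the program for $\pi$ differs from $\rho_\lambda$ by less than $2^{-2p}$, so it equals $\rho_\lambda$. Solving that program gives an optimal solution.
\end{proof}

\subsection{Lower bounds for weights of large defect}

We now show that a large defect always contains a hard problem. Write
$$D_k(s)=\Lambda(k-s)+\Lambda(k+s)-2\Lambda(k).$$
A \emph{valley} with center $k$ and radius $r$, where $1\le r\le\min\{k,m-k\}$, is an interval $\{k-r,\dots,k+r\}$ such that $D_k(s)>0$ for $s=1,\dots,r$.

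\begin{lemma}\label{l:valley}
Let $U$ be the union of all valleys of $\lambda$, and let $\kappa=\kappa(\lambda)$.

\textrm{(a)} $\kappa\le|U|$.

\textrm{(b)} For each integer $d$ with $1\le d\le\lceil\kappa/6\rceil$ there are pairwise disjoint valleys whose radii sum to $d$. For rational $\lambda$ they can be found in polynomial time.

\textrm{(c)} The radii of pairwise disjoint valleys sum to at most $\kappa$.
\end{lemma}
\begin{proof}
(a) By Lemma \ref{l:comp} it suffices to show that any two positions $a<b$ outside $U$ are compatible. Let $F$ be $\Lambda$ minus its chord on $\{a,\dots,b\}$, and suppose that $\min F<0$. Let $k$ be the leftmost minimizer, so $a<k<b$. For $1\le s\le r:=\min\{k-a,b-k\}$ we have $F(k-s)>F(k)$ and $F(k+s)\ge F(k)$, hence $D_k(s)>0$. Thus $\{k-r,\dots,k+r\}$ is a valley. It contains $a$ or $b$, a contradiction.

(b) Choose an inclusion-minimal family of valleys with union $U$, ordered by left endpoints. The $i$-th and $(i+2)$-th members are disjoint, since otherwise the $(i+1)$-th would be redundant. So the odd members form a disjoint family, and so do the even ones. One of the two families covers at least $|U|/2$ points. A valley of radius $r$ has $2r+1\le3r$ points, so the radii in that family sum to at least $|U|/6\ge\kappa/6$. Shrinking or deleting valleys brings the sum down to $d$.

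(c) Let $\{k-r,\dots,k+r\}$ be a valley and let $1\le s\le r$. For an optimal $C$,
$$C(k-s)+C(k+s)\le2C(k)\le2\Lambda(k)<\Lambda(k-s)+\Lambda(k+s).$$
So $C<\Lambda$ at $k-s$ or at $k+s$, and the valley contains at least $r$ lowered positions.
\end{proof}

From now on we scale rational weights to integers. Each unit of radius provides one binary variable.

\begin{lemma}\label{l:gadget}
Let $\lambda\in\Z^m$ and $1\le d\le\lceil\kappa(\lambda)/6\rceil$. One can construct in polynomial time an affine map $f:\R^d\to\R^m$ and an integer $\rho_0$ such that $\om_\lambda(f(x))=\rho_0$ for $x\in\{-1,1\}^d$, and
\begin{equation}\label{e:gadget}
\om_\lambda(f(x))\ge\rho_0+\max_l\,(1-|x_l|)\qquad\text{for all }x\in[-1,1]^d.
\end{equation}
\end{lemma}
\begin{proof}
Take the valleys of Lemma \ref{l:valley}(b). For a valley with center $k$ and radius $r$, introduce variables $x_{k,1},\dots,x_{k,r}$ and put
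\begin{equation}\label{e:f}
f_{k+1-s}(x)=-2k+x_{k,s},\qquad f_{k+s}(x)=-2k-x_{k,s}\qquad(s=1,\dots,r).
\end{equation}
For all other indices put $f_j=1-2j$. On the cube, the functions in \eqref{e:f} take values between $1-2(k+1)$ and $1-2k$. Hence they always occupy the ranks $k-r+1,\dots,k+r$, and each constant $f_j$ has rank $j$.

Let $t_1\le\dots\le t_r$ be the numbers $|x_{k,s}|$ in increasing order. The value in rank $k+1-s$ is $-2k+t_s$, and the value in rank $k+s$ is $-2k-t_s$. In particular the sorted vector is the same at all vertices of the cube, and this defines $\rho_0$. Note that $\lambda_{k+s}-\lambda_{k+1-s}=D_k(s)-D_k(s-1)$ and $D_k(0)=0$. With $t_{r+1}=1$, the contribution of this valley to $\om_\lambda(f(x))-\rho_0$ is therefore
$$\sum_{s=1}^r\big(D_k(s)-D_k(s-1)\big)(1-t_s)=\sum_{s=1}^rD_k(s)(t_{s+1}-t_s)\ \ge\ 1-t_1,$$
because each $D_k(s)$ is a positive integer. Summing over the valleys gives \eqref{e:gadget}.
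\end{proof}

Part (a) of the next theorem combines this lemma with the device of hiding one corner of a cube, which is standard in integer convex optimization (see \cite{Basu}).

\begin{theorem}\label{t:lower}
Let $\lambda\in\Z^m$ have defect $\kappa\ge1$, let $d=\lceil\kappa/6\rceil$, and let $f$ and $\rho_0$ be as in Lemma \ref{l:gadget}.

\textrm{(a)} Suppose that a randomized algorithm finds a $\frac1{2m}$-optimal solution of \eqref{omp} with probability at least $2/3$, for every polytope $\K$ given by an oracle with $[-\frac12,\frac12]^d\subset\K\subset[-1,1]^d$. Then it makes at least $\frac232^d-1$ oracle calls in the worst case.

\textrm{(b)} From a 3-CNF formula with $d$ variables one can construct in polynomial time a polytope $\K$ such that $\rho_\lambda=\rho_0$ if the formula is satisfiable, and $\rho_\lambda\ge\rho_0+2/3$ otherwise.
\end{theorem}
\begin{proof}
(a) The \emph{corner} of $\sigma\in\{-1,1\}^d$ is the set of $x\in[-1,1]^d$ with $\langle\sigma,x\rangle>d-\frac12$. Its points satisfy $\sigma_lx_l>\frac12$ for all $l$, so the corners are disjoint. Let $\K_\sigma$ be the cube with all corners removed except that of $\sigma$. The optimal value over $\K_\sigma$ is $\rho_0$. By \eqref{e:gadget}, a $\frac1{2m}$-optimal point has $\|x\|_1\ge d-\frac d{2m}>d-\frac12$, so it lies in the corner of $\sigma$.

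Let the oracle answer a query outside the cube with a violated facet of the cube, and a query in a removed corner with the inequality that removes it. Its answers agree with those for the cube with all corners removed, until a query falls in the corner of $\sigma$. A deterministic algorithm with at most $q$ calls therefore succeeds for at most $q+1$ vectors $\sigma$. Averaging over a uniformly random $\sigma$ gives $(q+1)2^{-d}\ge2/3$.

(b) Represent the two literals of the $l$-th variable by $x_l$ and $-x_l$. Let $\K$ be the set of $x\in[-1,1]^d$ for which the three literals of each clause sum to at least $-1$. It contains $0$. A satisfying assignment is a vertex of the cube that lies in $\K$, and then $\rho_\lambda=\rho_0$. Conversely, if $x\in\K$ has $|x_l|>1/3$ for all $l$, then every clause has a positive literal, so the signs of $x$ satisfy the formula. For an unsatisfiable formula, \eqref{e:gadget} thus gives $\rho_\lambda\ge\rho_0+2/3$.
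\end{proof}

Together, Theorems \ref{t:time} and \ref{t:lower} classify families of weights.

\begin{corollary}\label{c:class}
Let $\lambda^{(m)}\in\Z^m$ be computable in time polynomial in $m$, let $\kappa_m=\kappa(\lambda^{(m)})$, and consider \eqref{omp} with these weights and affine functions.
\begin{enumerate}
\item If $\kappa_m$ is bounded, the problem is solvable in polynomial time.
\item Over sets given by an oracle, it is solvable in time quasi-polynomial in the size of the data and in $\log(1/\eps)$ if and only if $\kappa_m\le(\log m)^{O(1)}$.
\item Over polytopes, it is NP-hard if $\kappa_m\ge m^c$ for some $c>0$ and all large $m$. If $\kappa_m\le m^{o(1)}$, it is not NP-hard unless every problem in NP can be solved in time $2^{n^{o(1)}}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem \ref{t:time}. The lower bound in (2) follows from Theorem \ref{t:lower}(a), whose instances have size polynomial in $m$. For the hardness in (3), apply Theorem \ref{t:lower}(b) to a formula with $n$ variables, taking $m\ge(6n)^{1/c}$ and adding unused variables.
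\end{proof}

\subsection{Some notable special cases}\label{s:ex}

The defect is easy to find for the usual models, and it is small for several new ones.

\begin{enumerate}
\item $\kappa=0$ exactly when $\lambda$ is nonincreasing. This covers the sum, maximum, $k$-centrum, centdian and range objectives. If the first $t$ and last $t'$ entries of such a vector are changed arbitrarily, then $\kappa\le t+t'$, since $\Lambda$ remains concave on $\{t,\dots,m-t'\}$.

\item The trimmed mean has $k_1$ zeros, then at least one $1$, then $k_2$ zeros. Its defect is $\min\{k_1,m-k_1\}$. Indeed, $\Lambda$ is concave on $\{0,\dots,k_1\}$ and on $\{k_1,\dots,m\}$, and no pair $a<k_1<b$ is compatible.

\item If a nonnegative combination of $t$ spacings $y_{(k)}-y_{(k+1)}$ is added to a convex ordered average, then $\kappa\le t$, wherever the spacings are and however large their coefficients. Thus $(1,\dots,1,2,0,1,\dots,1)$ has defect $1$. On the other hand, $(1,\dots,1,0,2,1,\dots,1)$ with the zero in position $k$ has $D_k(s)=2$ for all $s\ge1$. Its defect is at least $\min\{k,m-k\}$ by Lemma \ref{l:valley}(c).

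\item Suppose that $\lambda$ is obtained from a nonincreasing vector by permuting entries inside disjoint blocks of consecutive positions, of total length $t$. Then $\kappa\le3t$. To see this, note that the center $k$ of a valley has $\lambda_k<\lambda_{k+1}$, so $k$ and $k+1$ lie in one block. Let that block have length $b$, largest entry $\alpha$, smallest entry $\beta$, and $l$ positions up to $k$. If $b\le\min\{k,m-k\}$, then
$$\lambda_{k+1}+\dots+\lambda_{k+b}\ \le\ (b-l)\alpha+l\beta\ \le\ \lambda_{k-b+1}+\dots+\lambda_k,$$
that is, $D_k(b)\le0$. So in every case the radius is less than $b$, and Lemma \ref{l:valley}(a) applies. An example is $(1,\dots,1,0,1,0,\dots,0)$.
\end{enumerate}

\begin{remark}\rm
The polynomial cases cannot be explained by splitting the objective into a few convex pieces. Let $m=2n+2$ and $\om_\lambda(y)=\sum_iy_i+(y_{(n+1)}-y_{(n+2)})$, which has defect $1$. For $S\subset[2n]$ with $|S|=n$, let $y^S_i=3^i$ for $i\in S$, let $y^S_i=-1$ for $i\in[2n]\setminus S$, and let the last two coordinates be $0$. The spacing vanishes at each $y^S$. The midpoint of two of these points has at least $n+1$ positive coordinates, all different, so the spacing is positive there. Hence the epigraph of $\om_\lambda$ is not a union of fewer than $\binom{2n}n$ convex sets, and every mixed-binary convex formulation of it needs $m-O(\log m)$ binary variables. (This is the midpoint argument of \cite{LVZ}.) Nevertheless, $m^2$ convex programs minimize it.
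\end{remark}

\begin{remark}\label{r:sharp}\rm
The factor $\log m$ in the exponent of the upper bound is sometimes necessary. The quantile $y_{(k+1)}$ with $2\le k\le m/2$ has defect $k$. On $\{y\in[0,1]^m:\sum_iy_i=k\}$ it vanishes at the $\binom mk$ vertices. It exceeds $\frac1{2m}$ outside the disjoint corners $\{\sum_{i\in S}y_i>k-\frac12\}$, $|S|=k$. The proof of Theorem \ref{t:lower}(a), carried out in the affine hull of this polytope, gives a lower bound of $\frac23\binom mk-1$ calls. This is $m^{\Omega(k)}$ for $k\le\sqrt m$. For $k=m/2$, on the other hand, enumerating the $k$ largest outcomes takes at most $4^k$ convex programs, so there the lower bound has the right order in the exponent.
\end{remark}

\subsection{The approximation threshold for weights given by a quantifier}\label{s:apx}

Weights are often generated from a fixed function $Q:[0,1]\to\R$ with $Q(0)=0$, called a quantifier \cite{Ya96} or a distortion function, by setting $\Lambda(k)=Q(k/m)$. We assume that $Q$ is continuous and that its values at rational points are rational and computable in polynomial time. Replacing $Q$ by its concave envelope is a familiar relaxation (see \cite{PWW}). The largest gap between the two functions is
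$$\Delta(Q)=\max\big\{(1-p)Q(a)+pQ(b)-Q(a+p(b-a)):\ 0\le a\le b\le1,\ 0\le p\le1\big\}.$$
We show that this relaxation is optimal. The use of two-prover games for continuous problems goes back to work on quadratic programming such as \cite{BeRo}.

\begin{theorem}\label{t:apx}
Consider \eqref{omp} with weights generated by $Q$, a polytope $\K$, and affine functions $f_i:\K\to[0,1]$. One linear program gives a solution of value at most $\rho_\lambda+\Delta(Q)$. For every constant $0\le\Delta'<\Delta(Q)$, finding a solution of value at most $\rho_\lambda+\Delta'$ is NP-hard. In particular, the problem is polynomial if $Q$ is concave and NP-hard otherwise.
\end{theorem}
\begin{proof}
For $y\in[0,1]^m$ we have
\begin{equation}\label{e:int}
\om_\lambda(y)=\int_0^1\Lambda\big(|\{i:y_i>\theta\}|\big)\,d\theta .
\end{equation}
Let $\hat\Lambda$ be the least concave sequence above $\Lambda$, and let $\hat\lambda$ be its increments. Each value of $\hat\Lambda$ lies on a chord of $\Lambda$, so $\hat\Lambda(0)=0$ and $0\le\hat\Lambda-\Lambda\le\Delta(Q)$. By \eqref{e:int}, $\om_\lambda\le\om_{\hat\lambda}\le\om_\lambda+\Delta(Q)$ on $[0,1]^m$. Minimizing $\om_{\hat\lambda}\circ f$ by means of \eqref{e:lp} proves the first claim.

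For the second, choose rational numbers $a<b$ and $0<p<1$, with common denominator $q$, such that
\begin{equation}\label{e:gap}
(1-p)Q(a)+pQ(b)>Q(a+p(b-a))+\Delta'.
\end{equation}
Take an instance of Label Cover as in Theorem \ref{t:lc}, with $\xi$ to be fixed below. A point $x\in\K$ consists of a probability distribution $x_v$ on $\Sigma$ for each vertex $v$, subject to the condition that $\pi_e$ maps $x_v$ to $x_w$ for each edge $e=(v,w)$. These constraints are linear. If $\K$ is empty, no labelling satisfies all edges, so we may assume that it is not. For $e=(v,w)$ and $c:\Sigma\to[q]$, define the \emph{basic function}
$$f_{e,c}(x)=\sum_{s\in\Sigma:\ c(s)\le pq}x_v(s).$$
There are $m_0=|E|q^{|\Sigma|}$ of them. We take $q(b-a)$ copies of each, together with $qam_0$ constants $1$ and $q(1-b)m_0$ constants $0$. Thus $m=qm_0$. Let $h_x(\theta)$ be the fraction of basic functions that exceed $\theta$ at $x$. By \eqref{e:int},
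\begin{equation}\label{e:val}
\om_\lambda(f(x))=\int_0^1Q\big(a+(b-a)h_x(\theta)\big)\,d\theta .
\end{equation}

If a labelling satisfies all edges, its point masses form a point $x\in\K$ with $h_x=p$ on $(0,1)$. Hence $\rho_\lambda\le Q(a+p(b-a))$.

Suppose instead that no labelling satisfies more than a fraction $\xi$ of the edges, and let $x\in\K$. Give each $v\in V$ a most likely label under $x_v$, and give each $w\in W$ a random label drawn from $x_w$. The edge $(v,w)$ is satisfied with probability at least $\max_sx_v(s)$, so the average of this maximum over the edges is at most $\xi$. For uniformly random $c$, the number $f_{e,c}(x)$ has mean $p$ and variance $p(1-p)\sum_sx_v(s)^2\le\max_sx_v(s)$. Chebyshev's inequality gives
$$|h_x(\theta)-\mathbf 1_{\{\theta<p\}}|\le\xi/(\theta-p)^2\qquad(\theta\ne p).$$
Since $Q$ is continuous, \eqref{e:val} tends to $pQ(b)+(1-p)Q(a)$ as $\xi\to0$, uniformly over all such instances and all $x\in\K$. By \eqref{e:gap} we can fix $\xi$ so that $\rho_\lambda$ exceeds $Q(a+p(b-a))+\Delta'$ by a positive constant. The value of a solution with error at most $\Delta'$ then distinguishes the two cases of Theorem \ref{t:lc}.
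\end{proof}

For instance, for the mean that discards a fraction $\alpha$ of the largest outcomes and a fraction $\beta$ of the smallest, the threshold is $\alpha/(1-\beta)$.

\subsection{A lower bound on the order of semidefinite relaxations}\label{s:sdp}

The formulation in \cite{BEP} minimizes $\sum_j\lambda_j\sum_iw_{ij}f_i(x)$ over $x\in\K$ and $w\in\R^{m\times m}$, subject to
$$\sum_iw_{ij}=1,\quad\sum_jw_{ij}=1,\quad w_{ij}^2=w_{ij},\quad\sum_{i,j}w_{ij}^2\le m,\quad\sum_iw_{ij}f_i(x)\ge\sum_iw_{i,j+1}f_i(x).$$
Its full moment relaxation of order $r$ minimizes the image of the objective under a linear functional on the polynomials of degree at most $2r$. The functional must send $1$ to $1$, vanish on multiples of the equations, and be nonnegative on squares and on squares times an inequality constraint. The sparse relaxation in \cite{BEP} is no stronger.

\begin{proposition}
For every $\lambda\in\Z^m$ with defect $\kappa\ge1$, there is an instance with affine functions over a polytope on which no relaxation of order $r\le\kappa/12-1$ is exact.
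\end{proposition}
\begin{proof}
Let $d$ be the largest odd integer not exceeding $\lceil\kappa/6\rceil$, so that $2r\le d-1$. Take $f$ from Lemma \ref{l:gadget}, and describe $\K$ by $1-x_l^2\ge0$ for $l\in[d]$ and $\sum_lx_l=0$. A sum of $d$ signs is odd, so $\sum_l(1-|x_l|)\ge1$ on $\K$. Hence $\rho_\lambda\ge\rho_0+1/d$.

Define an affine map $x\mapsto w(x)$ as follows. For the indices $i=k+1-s$ and $i'=k+s$ in \eqref{e:f}, put
$$w_{ii}=w_{i'i'}=\tfrac12(1+x_{k,s}),\qquad w_{ii'}=w_{i'i}=\tfrac12(1-x_{k,s}).$$
Put $w_{jj}=1$ if $f_j$ is constant, and let all other entries be zero. At a vertex $x$ of the cube, $w(x)$ is a permutation matrix that sorts $f(x)$, and the sorted vector does not depend on the vertex. After substituting $w=w(x)$, the objective and every constraint other than $\sum_lx_l=0$ are therefore constant modulo the polynomials $x_l^2-1$. The constant is $\rho_0$ for the objective, zero for the equations, and nonnegative for the inequalities. With $\L$ from Theorem \ref{t:gr}, the functional $P\mapsto\L(P(x,w(x)))$ is thus feasible at order $r$ and has value $\rho_0<\rho_\lambda$.
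\end{proof}

\section{Ordered median location problems in arbitrary dimension}\label{s:loc}

Fix a rational $\tau\ge1$, or $\tau=\infty$. We are given rational demand points $a_1,\dots,a_m\in\R^d$, rational demands $\omega_i\ge0$, and a feasible region $\K$ that is a polytope or all of $\R^d$. The ordered median location problem is
\begin{equation}\label{loc}\tag{$\mathbf{LOC}_\lambda$}
\min_{x\in\K}\ \om_\lambda\big(\omega_1\|x-a_1\|_\tau,\dots,\omega_m\|x-a_m\|_\tau\big).
\end{equation}
For $\lambda\ge0$ it belongs to setting (C). By \eqref{e:lp} and \eqref{e:g}, the subproblem for a placement $\iota$ is
\begin{align*}
\min\ \ &\sum_i\alpha_i+\sum_j\beta_j+\sum_{j\in J}\gamma_jy_{\iota(j)}+M\|y-u\|_2^2+\delta\|u\|_2^2\\
\text{s.t.}\ \ &\alpha_i+\beta_j\ge\mu_ju_i,\quad i,j\in[m],\\
&\omega_i\|x-a_i\|_\tau\le u_i\le B,\quad i\in[m],\\
&y_{\iota(k)}\ge y_{\iota(k+1)},\quad k\in T\cap[m-1],\\
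&x\in\K.
\end{align*}
The norm constraints have second-order cone representations \cite{BPE}. So each subproblem is a second-order cone program of polynomial size, and in particular a semidefinite program.

\begin{theorem}\label{t:loc}
Let $\lambda\in\Z^m$ be nonnegative, with defect $\kappa$.

\textrm{(a)} An $\eps$-optimal solution of \eqref{loc} can be found in time $m^{2\kappa}$ times a polynomial in the size of the input and in $\log(1/\eps)$.

\textrm{(b)} Satisfiability of 3-CNF formulas with $\lceil\kappa/6\rceil$ variables reduces in polynomial time to \eqref{loc} with unit demands and a polytope $\K\subset\R^m$.

\noindent Consequently, parts (1) and (3) of Corollary \ref{c:class} hold for finding $\eps$-optimal solutions of \eqref{loc} with nonnegative weights, with $\eps$ given in binary.
\end{theorem}
\begin{proof}
(a) Let $D$ be the $\ell_\tau$-diameter of the set of demand points. A point at distance more than $2D$ from $a_1$ is farther than $a_1$ from every demand point. So if $\K=\R^d$, we may replace it by a box. Now apply Theorem \ref{t:time}(a) in the affine hull of $\K$.

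(b) Let $\K$ be the image under $f$ of the polytope of Theorem \ref{t:lower}(b). By \eqref{e:f}, it has an explicit linear description, it lies in $[-2m,0]^m$, and the sum of the coordinates is a constant $c$ on it. Take $a_i=-He_i$, where $e_i$ is the $i$-th unit vector and $H\ge4m$. For $y\in\K$,
$$\|y-a_i\|_\infty=H+y_i,\qquad\|y-a_i\|_1=H-c+2y_i.$$
For these two norms the objective is an increasing affine function of $\om_\lambda(y)$, and the claim follows from Theorem \ref{t:lower}(b).

For $1<\tau<\infty$, concavity of $t\mapsto t^{1/\tau}$ gives
$$0\le\|y-a_i\|_\tau-(H+y_i)\le m(2m)^\tau(H-2m)^{1-\tau}.$$
Choose an integer $H$, polynomial in $m$ and $\|\lambda\|_1$, for which the right side is at most $1/(3\|\lambda\|_1)$. The optimal value is then at most $H\Lambda(m)+\rho_0+1/3$ if the formula is satisfiable, and at least $H\Lambda(m)+\rho_0+2/3$ otherwise.
\end{proof}

\begin{ex}\rm
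Suppose that we minimize the total distance plus a nonnegative penalty on the gap between the two middle distances, chosen so that the weights stay nonnegative. The problem is nonconvex and has defect $1$. It is solved to any accuracy by $m(m-1)$ second-order cone programs, for any $\ell_\tau$-norm and in any dimension. If the same gap is rewarded instead, by any fixed rational amount in $(0,1]$, the constrained problem is NP-hard.
\end{ex}

\begin{remark}\rm
Part (b) uses the feasible region, and the unconstrained problem does have further easy cases. Suppose that $\K=\R^d$, the demands are equal, and $\lambda_m\ge\lambda_1+\dots+\lambda_{m-1}$. Moving $x$ to its nearest demand point, at distance $t$, lowers the smallest distance by $t$ and raises each other ordered distance by at most $t$. So some demand point is optimal, whatever the defect.
\end{remark}

\section{Conclusions}\label{s:con}

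The difficulty of minimizing an ordered weighted average over a convex set is measured by one easily computed integer, the defect of the weights. Bounded defect gives polynomial algorithms in any dimension, well beyond the monotone case. Large defect gives hard problems for every weight vector, and forces a high relaxation order in the hierarchy of \cite{BEP}. For weights generated by a continuous quantifier, concavity is the exact boundary of tractability and the concave envelope gives the best possible additive error, unless $\mathrm P=\mathrm{NP}$.

Two questions remain open. First, the bounds $2^{\kappa/6}$ and $m^{2\kappa}$ differ by a logarithmic factor in the exponent, and Remark \ref{r:sharp} shows that both behaviours occur. In particular, we do not decide which families with unbounded defect of order $O(\log m)$ are polynomial. Second, the unconstrained location problem has tractable cases that the defect does not detect, and we have not classified them.

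\end{document}
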